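# A Gene Pool GA with Mutation Can Have More Stable Fixed Points than Strings

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many stable fixed points are possible in the infinite population model of a GA with gene pool recombination, proportional selection and bitwise mutation. For linear fitness the answer is known to be one. For arbitrary positive fitness on strings of length $\ell$, we show that the maximum is less than $e\,\ell!$. It is $2^{\Theta(\ell\log\ell)}$ for each fixed mutation rate in $(0,1/2)$, and $\ell^{(1-o(1))\ell}$ for positive mutation rates that tend to zero. At the rate $1/\ell$, there can be $2^{\Omega(\ell\log\ell)}$ stable fixed points even when changing any 0 to a 1 raises fitness by between $0.99$ and $1.01$. The lower bound $\ell^{(1-o(1))\ell}$ also holds for two-parent GAs with one-point or uniform crossover, if the mutation rate is small enough in terms of $\ell$. The examples are finely tuned: for a fixed mutation rate, a random multiplicative perturbation of fixed strength leaves at most exponentially many stable fixed points on average.

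## 1 Introduction

The stable fixed points of an infinite population model are the states in which a GA can settle. Their number is a basic measure of how much the outcome can depend on the starting population.

Wright, Rowe, Poli and Stephens [14] studied the gene pool GA, whose state is described by $\ell$ allele frequencies. They showed that with mutation and linear fitness it has one fixed point, which is stable. We ask how large the number of stable fixed points can become when fitness is not linear.

Two limiting cases suggest a modest answer. Without recombination there is one fixed point, by the Perron–Frobenius theorem [13]. Without mutation, the stable fixed points of the gene pool GA are the strict local optima of the fitness function (see [9]), and there are at most $2^{\ell-1}$ of these. Since mutation smooths a population, one might expect it to reduce this number.

It is known that mutation and recombination together can produce two stable fixed points on a single-peak landscape. This was shown for the gene pool GA in [15], and for a two-locus model with ordinary recombination in [11]. Arbitrarily many equilibria can be arranged in a model with unboundedly many loci [3]. For two-parent models, Altenberg [1] proved an upper bound of $2^{2^\ell}-1$ on the number of isolated fixed points, without regard to stability. We know of no earlier example, for either kind of GA, with more stable fixed points than strings.

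We show that the worst case for the gene pool GA is factorial. At the usual mutation rate $1/\ell$, and for large $\ell$, the maximum number of stable fixed points lies between $\ell!/(C\log\ell)^\ell$ and $e\,\ell!$, where $C$ is a constant. Superexponential growth also occurs at every fixed rate in $(0,1/2)$. At rate $1/\ell$ it occurs for single-peak fitness functions in which the effect of every bit is as close as we like to its effect in ONEMAX. Thus the uniqueness theorem of [14] has no approximate version in terms of the effects of single bits.

The construction starts from a short block of bits for which selection and mutation balance exactly on a whole curve or surface. We take $n$ such blocks and couple them weakly, so that $n$ prescribed allele frequencies can be distributed among the blocks in any order. Each order gives a stable fixed point.

Several of the tools are standard. The potential that we use goes back to Sewall Wright [16], and Mehta et al. [7] obtained it as a Lyapunov function for a discrete-time two-gene model with mutation. The upper bound is a multihomogeneous Bézout count, like that of McKelvey and McLennan [6] for Nash equilibria. Soljačić and Wilczek [12] perturbed a simple potential to get exponentially many inequivalent minima in a different setting. The passage to two-parent crossover follows the small parameter and weak selection methods of [5] and [10].

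Proofs not given in the text are collected in the appendix.

## 2 Notation

Let $\Omega=\{0,1\}^\ell$, and let $\Lambda$ be the simplex of populations, that is, of probability vectors indexed by $\Omega$. The mutation rate satisfies $0<\mu<1/2$, and $\rho=1-2\mu$. Logarithms are natural unless a base is shown.

A vector of allele frequencies is written $p\in[0,1]^\ell$, with $q_i=1-p_i$. The population in linkage equilibrium with these frequencies is
$$\pi(p)_v=\prod_i p_i^{v_i}q_i^{1-v_i}.$$
We identify a function $f:\Omega\to\mathbb R$ with the multilinear polynomial $f(p)=\sum_v f(v)\pi(p)_v$. Every polynomial of degree at most one in each variable arises in this way. A *fitness function* is a function that is positive on $\Omega$. An *increment* of $f$ is the change in $f(v)$ when one bit of $v$ goes from 0 to 1. All increments of ONEMAX equal 1.

As in [14], one generation of the gene pool GA is $\mathcal G=\mathcal U\circ\mathcal F\circ\mathcal M$. Here $\mathcal M$ replaces a population that has allele frequencies $p$ by $\pi(p)$. Proportional selection $\mathcal F$ reweights string $v$ by $f(v)$ and normalizes. Mutation $\mathcal U$ flips each bit independently with probability $\mu$.

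A fixed point is *stable* if all eigenvalues of the differential there have modulus less than 1. Such a point is asymptotically stable, and it survives small changes of $f$. Let $S(\ell,\mu)$ be the largest number of stable fixed points of $\mathcal G$ over all fitness functions.

A *nondegenerate maximum* of a smooth function is a critical point with negative definite Hessian. We write $D(p)=\operatorname{diag}(p_iq_i)$ and $B(p)=\sum_i\log(p_iq_i)$.

## 3 The Potential of the Gene Pool Model

Let $G(p)$ be the vector of allele frequencies of $\mathcal U(\mathcal F(\pi(p)))$. The maps $G$ and $\mathcal G$ are compositions of the same two maps in opposite orders. Their fixed points therefore correspond, with the same nonzero eigenvalues, and it is enough to study $G$.

Define the potential
$$V_f(p)=\rho\log f(p)+\mu B(p),\qquad p\in(0,1)^\ell .$$

**Lemma 1** *All fixed points of $G$ lie in $[\mu,1-\mu]^\ell$, and on $(0,1)^\ell$,*
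$$G(p)=p+D(p)\nabla V_f(p). \tag{1}$$
*The eigenvalues of $dG$ are real and nonnegative. The stable fixed points are exactly the nondegenerate maxima of $V_f$.*

**Theorem 2** *For all $\ell$ and $\mu$,*
$$S(\ell,\mu)\le \ell!\sum_{j=0}^{\ell}\frac1{j!}<e\,\ell!.$$

We will also use an additive version of the potential. For any real function $g$ on $\Omega$ and any $\lambda>0$, let
$$U_{g,\lambda}=g+\lambda B .$$

## 4 Ridges of Fixed Points

This section shows how to turn a continuum of fixed points into factorially many stable ones.

**Definition 3** *A **ridge** of a smooth function $\Psi$ on an open subset of $\mathbb R^k$ is a connected submanifold $R$ of critical points of $\Psi$, at each of which the Hessian is negative semidefinite with kernel equal to the tangent space of $R$.*

*An $m$-dimensional submanifold $R\subset(0,1)^k$ is **flexible** if it has coordinates $t_1,\dots,t_m$, ranging over an open box, and positive smooth functions $h_1,\dots,h_m$, such that each of $h_i$, $h_it_i$ and $h_it_i^2$ is the restriction to $R$ of a multilinear polynomial.*

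Ridges need not be closed. Two simple facts will be used repeatedly. First, if functions of disjoint sets of variables have ridges, then the product of the ridges is a ridge of the sum. Second, suppose that $\Psi=\varphi\circ Z$, that $dZ$ is surjective at $p$, and that $\varphi$ has a nondegenerate maximum at $Z(p)$. Then the level set of $Z$ is a ridge near $p$.

### 4.1 Splitting a ridge

**Lemma 4** *Let $R\subset(0,1)^k$ be flexible of dimension $m\ge1$. Let $n\ge1$ and $\ell\ge nk$, and let $R'=R^n\times\{p^0\}$, where $p^0\in(0,1)^{\ell-nk}$. There is a multilinear polynomial $W$ with the following properties for all sufficiently small $\delta>0$.*

1. *If $R'$ is a ridge of $V_f$, then $V_{f+\delta W}$ has at least $(n!)^m$ nondegenerate maxima.*
2. *If $R'$ is a ridge of $U_{g,\lambda}$, then $U_{g+\delta W,\lambda}$ has at least $(n!)^m$ nondegenerate maxima.*

**Corollary 5** *Let $f_0$ be a fitness function on $k$ bits such that $V_{f_0}$ has a flexible ridge of dimension $m\ge1$ at mutation rate $\mu$. Then for $\ell\ge k$,*
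$$S(\ell,\mu)\ge(\lfloor\ell/k\rfloor!)^m .$$

*Proof.* Take $n=\lfloor\ell/k\rfloor$ disjoint blocks $p^1,\dots,p^n$ of $k$ variables, and let $f=\prod_bf_0(p^b)$. Then $V_f$ is the sum of the $V_{f_0}(p^b)$ and of a term $\mu\log(p_iq_i)$ for each unused bit. Apply lemma 4 with $p^0=(1/2,\dots,1/2)$, and then lemma 1. The function $f+\delta W$ is positive for small $\delta$. □

### 4.2 Replicating loci

Mean fitness is multilinear, but higher powers can be imitated by using several loci with a common allele frequency.

Let $\Phi(u_1,\dots,u_r)$ be a polynomial, and let $N\ge2$ be at least its degree in each variable. Replace each $u_j$ by a group of variables $p_{j,1},\dots,p_{j,N}$. The *polarization* $\Phi^{[N]}$ is obtained by substituting
$$u_j^i\ \longmapsto\ e_i(p_{j,1},\dots,p_{j,N})\Big/\binom Ni$$
in each monomial, where $e_i$ is the elementary symmetric polynomial. It is the unique multilinear polynomial that is symmetric within each group and equals $\Phi$ on the *diagonal* $p_{j,1}=\dots=p_{j,N}=u_j$. By uniqueness, polarization commutes with an affine change of each variable.

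**Lemma 6** *Let $\Psi=\gamma(\Phi^{[N]})+\lambda B$, where $\gamma$ is smooth and $\lambda>0$. Let $\Gamma$ be a one-dimensional ridge of the restriction of $\Psi$ to the diagonal. Suppose that on $\Gamma$,*
$$\gamma'(\Phi)\,\partial_j^2\Phi>-8\lambda N(N-1)\qquad\text{for all }j. \tag{2}$$
*Then some arc of $\Gamma$ is a flexible ridge of $\Psi$.*

## 5 The Number of Stable Fixed Points

### 5.1 Small mutation rates

On a block of $k$ bits, let $P=\prod_ip_i$ and $Q=\prod_iq_i$. These are the frequencies of the all-ones and all-zeros strings. Since $B=\log P+\log Q$, a fitness function that penalizes just these two strings has a potential that depends on only two quantities.

**Lemma 7** *Let $k\ge3$ and $0<c<2^{-k}$. The set $\{P=Q=c\}$ contains a flexible manifold $R$ of dimension $k-2$ such that:*

1. *if $\mu<c$, then $f_0=1-(\mu/c)(P+Q)$ is a fitness function and $R$ is a ridge of $V_{f_0}$;*
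2. *$R$ is a ridge of $U_{g_0,1}$ for $g_0=-(P+Q)/c$.*

For example, if $\mu<1/8$, then a suitable penalty on 000 and 111 gives the three-bit gene pool GA a whole curve of fixed points. Lemma 7 and corollary 5 yield the main lower bound.

**Theorem 8** *If $3\le k\le\ell$ and $0<\mu<2^{-k}$, then*
$$S(\ell,\mu)\ge(\lfloor\ell/k\rfloor!)^{k-2}.$$

For $\ell=35$ and $\mu=1/35$, the choice $k=5$ gives $(7!)^3>1.2\times10^{11}$ stable fixed points. There are fewer than $3.5\times10^{10}$ strings.

**Corollary 9** *If $\mu=\mu(\ell)>0$ tends to zero as $\ell\to\infty$, then*
$$S(\ell,\mu)=\ell^{(1-o(1))\ell}.$$
*There is an absolute constant $C$ such that, for large $\ell$ and all $0<\mu<\ell^{-1/2}$,*
$$\frac{\ell!}{(C\log\ell)^\ell}\le S(\ell,\mu)<e\,\ell!.$$

### 5.2 Arbitrary mutation rates

When $\mu$ is close to $1/2$, mutation erases most of the effect of selection in each generation. Even so, the number of stable fixed points can grow superexponentially.

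**Theorem 10** *For each $\mu\in(0,1/2)$ there is a $k$ such that $S(\ell,\mu)\ge\lfloor\ell/k\rfloor!$ for all $\ell\ge k$. Hence $S(\ell,\mu)=2^{\Theta(\ell\log\ell)}$ for fixed $\mu$.*

### 5.3 Fitness functions close to ONEMAX

The fitness functions used in theorem 8 are not monotone. We now show that superexponential growth does not require a rugged landscape.

Let $u_\lambda\in(1/2,1)$ be the maximizer of $u+\lambda\log(u(1-u))$. It depends continuously on $\lambda>0$.

**Lemma 11** *Let $\lambda>0$ and $0<\eta<1$. There are a $k$ and a function $g_0$ on $k$ bits, with all increments in $(1-\eta,1+\eta)$, such that $U_{g_0,\lambda}$ has a flexible one-dimensional ridge. On this ridge $g_0$ is constant and every $p_i$ is within $\eta$ of $u_\lambda$.*

**Theorem 12** *Let $\alpha>0$ and $0<\epsilon<1$. There is a $k$ such that for all sufficiently large $\ell$, some fitness function $f$ has the following properties.*

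1. *$0<f(0\cdots0)<\epsilon\ell$, and all increments of $f$ lie in $(1-\epsilon,1+\epsilon)$.*
2. *At mutation rate $\mu=\alpha/\ell$, the gene pool GA has at least $\lfloor\ell/k\rfloor!$ stable fixed points.*

Such an $f$ has one local optimum, and every step toward it is an improvement of nearly the same size.

### 5.4 Two-parent recombination

In two-parent crossover, the parents are drawn independently from the population, and a mask is drawn from a fixed distribution. The mask determines which parent supplies each bit. Call the crossover *separating* if every two positions have positive probability of coming from different parents. One-point and uniform crossover are separating at any positive crossover rate.

Let $\mathcal C$ be the resulting map on $\Lambda$. The two-parent model is $\mathcal U\circ\mathcal F\circ\mathcal C$. Since $\mathcal U$ and $\mathcal C$ commute, other orders of the three steps, including that of [13], give the same number of stable fixed points.

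**Lemma 13** *Fix $\ell$ and a separating crossover. If $U_{g,1}$ has at least $K$ nondegenerate maxima, then for all sufficiently small $\mu>0$ the two-parent model with fitness $1+\mu g$ has at least $K$ stable fixed points.*

**Theorem 14** *Fix $\ell$ and a separating crossover. The following hold for all sufficiently small $\mu>0$, where the threshold depends on $\ell$ and on the crossover.*

1. *For each $3\le k\le\ell$, some fitness function gives the two-parent model at least $(\lfloor\ell/k\rfloor!)^{k-2}$ stable fixed points. For a suitable $k$ this is $\ell^{(1-o(1))\ell}$.*
2. *If $\ell\ge k_0$, where $k_0$ is an absolute constant, then some fitness function with all increments positive gives it at least $\lfloor\ell/k_0\rfloor!$ stable fixed points.*

### 5.5 Random perturbations

Each of our examples belongs to an open set of fitness functions with at least as many stable fixed points. The next result shows that these sets are thin.

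**Theorem 15** *Let $f$ be any fitness function, let $\sigma>0$, and let $h$ be uniformly distributed on $[-\sigma,\sigma]^\ell$. The expected number of stable fixed points of the gene pool GA with fitness $f(v)e^{h\cdot v}$ is at most*
$$\left(1+\frac1\sigma\log\frac{1-\mu}{\mu}\right)^{\ell}.$$

## 6 Discussion and Conclusion

We have found the order of growth of $\log S(\ell,\mu)$ for every fixed mutation rate, and its leading term when the rate tends to zero. With mutation, the stable fixed points of a gene pool GA need not correspond to local optima, or even to strings.

The results concern the infinite population model. The fixed points that we construct lie close together and attract weakly, and we do not claim that a finite population of practical size would distinguish them. Theorem 15 shows that some fine tuning is unavoidable in any superexponential example at a fixed mutation rate.

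We have not determined the constant in the exponent for fixed $\mu$. Theorem 8 gives at least $1-2/k$ when $k\ge 3$ and $\mu<2^{-k}$, and theorem 2 gives at most 1. At a fixed point, the diagonal entries of $dG$ are at most $\rho$ and the eigenvalues are nonnegative, so a ridge has dimension at most $\rho\ell$. This suggests the question of whether $S(\ell,\mu)=\ell^{(1-2\mu+o(1))\ell}$. For the two-parent model, a large gap remains between theorem 14 and the upper bound of [1].

## 7 Appendix

**Proof of lemma 1:** Let $\bar v$ be the vector of allele frequencies after selection. Since $f$ is multilinear,
$$\bar v_i=\frac{p_i\,f(p)|_{p_i=1}}{f(p)}=p_i+p_iq_i\frac{\partial_if}{f}.$$
Mutation gives $G(p)_i=\mu+\rho\bar v_i\in[\mu,1-\mu]$. Thus
$$G(p)_i-p_i=\mu(q_i-p_i)+\rho\,p_iq_i\,\partial_if/f,$$
which is equation (1).

In the variables $\theta_i=\log(p_i/q_i)$,
$$\bar v(\theta)=\nabla_\theta\log\sum_vf(v)e^{\theta\cdot v}. \tag{3}$$
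Hence $dG=\rho\,\Sigma D^{-1}$, where $\Sigma$ is the covariance matrix of the bits after selection. This is similar to the positive semidefinite matrix $\rho D^{-1/2}\Sigma D^{-1/2}$, so its eigenvalues are real and nonnegative.

By (1), the fixed points are the critical points of $V_f$. At such a point $dG=I+D\nabla^2V_f$, which is similar to $I+D^{1/2}(\nabla^2V_f)D^{1/2}$. Its eigenvalues are all less than 1 exactly when $\nabla^2V_f$ is negative definite. □

To prove theorem 2 we use the multihomogeneous Bézout theorem [8], in the following form.

**Theorem 16** *Let $E_1,\dots,E_\ell$ be polynomials in $\ell$ variables, where $E_i$ has degree at most $d_{ij}$ in variable $j$. The number of isolated common zeros in $\mathbb C^\ell$ is at most the coefficient of $t_1\cdots t_\ell$ in $\prod_i\sum_jd_{ij}t_j$.*

**Proof of theorem 2:** Let
$$E_i=f\,p_iq_i\,\partial_iV_f=\rho\,p_iq_i\,\partial_if+\mu(1-2p_i)f .$$
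At a stable fixed point all $E_i$ vanish, and their Jacobian $fD\nabla^2V_f$ is invertible. The point is therefore an isolated complex zero. The degree of $E_i$ is at most 2 in $p_i$ and at most 1 in each other variable. The coefficient of $t_1\cdots t_\ell$ in $\prod_i(t_i+\sum_jt_j)$ is $\sum_j\binom\ell j(\ell-j)!=\ell!\sum_{j\le\ell}1/j!$. □

We need a standard perturbation lemma.

**Lemma 17** *Let $\Psi_\delta(p)$ be smooth in $(\delta,p)$, and let $R$ be a ridge of $\Psi_0$. Suppose that the restriction $w$ of $\partial_\delta\Psi_\delta|_{\delta=0}$ to $R$ has $K$ nondegenerate maxima. Then $\Psi_\delta$ has at least $K$ nondegenerate maxima for all sufficiently small $\delta>0$.*

*Proof.* Near one of the maxima $t^*$ of $w$, choose coordinates $(t,s)$ in which $R=\{s=0\}$. The block $\partial_s^2\Psi_0$ is negative definite on $R$. By the implicit function theorem, $\partial_s\Psi_\delta=0$ has a smooth solution $s(t,\delta)$ with $s(t,0)=0$.

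Let $r(t,\delta)=\Psi_\delta(t,s(t,\delta))$. Then $r(t,0)$ is a constant $r_0$, and $\partial_\delta r(t,0)=w(t)$. So $(r-r_0)/\delta$ extends smoothly to $\delta=0$, where it equals $w$. For small $\delta>0$, the function $r(\cdot,\delta)$ thus has a nondegenerate maximum that tends to $t^*$.

The corresponding point is critical for $\Psi_\delta$. The Hessian of $r$ is the Schur complement of the negative definite block $\partial_s^2\Psi_\delta$, so the full Hessian is negative definite. Different choices of $t^*$ give different points. □

**Proof of lemma 4:** For each $i\le m$, choose distinct numbers $a_{i,1},\dots,a_{i,n}$ in the range of $t_i$. By flexibility, there is a multilinear polynomial $w_{i,j}$ in $k$ variables that equals $h_i\,(t_i-a_{i,j})^2$ on $R$. Let $p^1,\dots,p^n$ be the blocks of variables, and define
$$W=-\sum_{i=1}^m\sum_{j=1}^n\prod_{b=1}^nw_{i,j}(p^b).$$
The blocks are disjoint, so $W$ is multilinear.

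On $R'$ we have $W\le0$. Equality holds exactly when, for each $i$, every $a_{i,j}$ occurs among $t_i(p^1),\dots,t_i(p^n)$. In that case these $n$ coordinates are a permutation of $a_{i,1},\dots,a_{i,n}$. So $W$ has exactly $(n!)^m$ zeros on $R'$.

At such a zero, let $b(i,j)$ be the block whose $i$th coordinate is $a_{i,j}$. Nearby on $R'$, the $(i,j)$ product is a positive smooth function times $(t_i(p^{b(i,j)})-a_{i,j})^2$. Each of the $mn$ coordinates of $R'$ appears in exactly one of these squares. The Hessian of $W|_{R'}$ is therefore diagonal with negative entries, and the zero is a nondegenerate maximum.

Since $W|_{R'}$ and its differential vanish there, the zero is also a nondegenerate maximum of $(\rho W/f)|_{R'}$. The derivatives of $V_{f+\delta W}$ and $U_{g+\delta W,\lambda}$ at $\delta=0$ are $\rho W/f$ and $W$. Apply lemma 17. □

**Proof of lemma 6:** At a diagonal point, symmetry makes $\nabla\Psi$ tangent to the diagonal. It therefore vanishes on $\Gamma$.

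By symmetry, the Hessian preserves the diagonal subspace. On vectors that are supported in group $j$ and have sum zero, it acts as the scalar
$$\partial_{j,1}^2\Psi-\partial_{j,1}\partial_{j,2}\Psi=-\lambda\left(\frac1{u_j^2}+\frac1{(1-u_j)^2}\right)-\gamma'(\Phi)\frac{\partial_j^2\Phi}{N(N-1)}.$$
Here the terms containing $\gamma''$ cancel. We have also used $\partial_{j,1}^2\Phi^{[N]}=0$ and the identity $N(N-1)\,\partial_{j,1}\partial_{j,2}\Phi^{[N]}=\partial_j^2\Phi$ on the diagonal.

The expression in parentheses is at least 8, so the scalar is negative by (2). These vectors span the orthogonal complement of the diagonal. Hence $\Gamma$ is a ridge of $\Psi$.

On a short arc of $\Gamma$, some $u_j$ is a coordinate. The multilinear polynomials $1$, $p_{j,1}$ and $p_{j,1}p_{j,2}$ restrict to $1$, $u_j$ and $u_j^2$. So the arc is flexible. □

**Proof of lemma 7:** Choose $u\in(0,1/2)$ with $u(1-u)=2^{k-2}c$. At $p=(1/2,\dots,1/2,u,1-u)$ we have $P=Q=c$. The Jacobian determinant of $(\log P,\log Q)$ with respect to the last two variables is $(1-u)^{-2}-u^{-2}\ne0$.

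Near this point, $\{P=Q=c\}$ is therefore a manifold with coordinates $t_i=p_i$, $i\le k-2$. Let $R$ be a small coordinate box in it, and put $h_i=1/p_i$. On $R$,
$$h_i=\frac1c\prod_{j\ne i}p_j,\qquad h_it_i=1,\qquad h_it_i^2=p_i .$$
Thus $R$ is flexible.

If $\mu<c$, the values $1$ and $1-\mu/c$ of $f_0$ are positive. The two potentials are
$$V_{f_0}=\rho\log\Big(1-\frac\mu c(P+Q)\Big)+\mu\log P+\mu\log Q,$$
$$U_{g_0,1}=-\frac{P+Q}c+\log P+\log Q .$$
As functions of $(P,Q)$, both have negative definite Hessians. Both are critical at $(c,c)$; for the first, note that the argument of the first logarithm equals $\rho$ there. So $R$ is a ridge of both. □

**Proof of corollary 9:** Let $n=\lfloor\ell/k\rfloor$. We have $(k-2)n\ge\ell-2\ell/k-k$, $n\ge\ell/(2k)$ and $\log n!\ge n(\log n-1)$. For large $\ell$ and $3\le k\le\log_2\ell$, it follows that
$$\log\,(n!)^{k-2}\ge\Big(\ell-\frac{2\ell}k-k\Big)\big(\log\ell-\log(2k)-1\big). \tag{4}$$
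If $\mu\to0$, we can let $k\to\infty$ while keeping $k\le\log_2\ell$ and $\mu<2^{-k}$. The right side of (4) is then $(1-o(1))\ell\log\ell$.

If $\mu<\ell^{-1/2}$, take $k=\lfloor\frac12\log_2\ell\rfloor$. The right side is then $\ell\log\ell-\ell\log\log\ell-O(\ell)$. Apply theorems 8 and 2. □

**Proof of theorem 10:** By corollary 5 and theorem 2, it suffices to find one fitness function whose potential has a flexible one-dimensional ridge.

Fix an integer $d>2\mu/\rho$. If $\xi$ is a standard Gaussian vector in $\mathbb R^2$, the classical moment formula gives
$$\mathbb E\,|y+\xi|^{2d}=\varphi_0(|y|^2),\qquad\varphi_0(s)=2^dd!\,L_d(-s/2),$$
where $L_d$ is the Laguerre polynomial. The polynomial $\varphi_0$ is monic of degree $d$, its roots are real and negative, and $\varphi_0'(0)/\varphi_0(0)=d/2$.

It follows that $\rho\log\varphi_0(s)-\mu s$ has negative second derivative on $[0,\infty)$. Its derivative is positive at 0 and tends to $-\mu$. So it has a nondegenerate maximum at a positive value of $s$. This remains true when $\varphi_0$ is replaced by $\varphi=\varphi_0+\kappa$ for a small constant $\kappa>0$, which we now fix.

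For large $N$, put $y_j=\sqrt N(2u_j-1)$ for $j=1,2$, and define
$$s_N(y)=y_1^2+y_2^2-\frac{y_1^2y_2^2}N,\qquad\Phi_N=\varphi(s_N(y)),\qquad f_0=\Phi_N^{[N]}.$$
When $|y_1|,|y_2|\le\sqrt N$,
$$s_N(y)\ge\max(y_1^2,y_2^2)\ge|y|^2/2 . \tag{5}$$
The degree of $\Phi_N$ does not depend on $N$. All implied constants below are independent of $N$.

*The ridge.* We have $16\prod_ju_j(1-u_j)=1-s_N/N$. So on the diagonal $V_{f_0}$ equals, up to a constant,
$$\rho\log\varphi(s)+\mu N\log(1-s/N),\qquad s=s_N(y).$$
As $N\to\infty$, this function of $s$ converges with its derivatives, on bounded intervals, to $\rho\log\varphi(s)-\mu s$. For large $N$ it thus has a nondegenerate maximum at some positive $s=O(1)$.

In the open square, the gradient of $s_N$ vanishes only at $y=0$. The corresponding level curve is therefore a ridge on the diagonal. By (5), $y=O(1)$ on this curve, so $\partial^2\Phi_N/\partial u_j^2=O(N)$. Also $\Phi_N\ge\varphi(0)>0$ there. Condition (2), with $\gamma=\rho\log$ and $\lambda=\mu$, holds for large $N$. Lemma 6 gives a flexible ridge.

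*Positivity.* It remains to show that $f_0(v)>0$ for every string $v$. Let $\sigma_{j,a}=2v_{j,a}-1$ and $w_j=N^{-1/2}\sum_a\sigma_{j,a}$, so that $|w_j|\le\sqrt N$. Polarization replaces $y_j^i$ by
$$N^{i/2}\,e_i(\sigma_{j,1},\dots,\sigma_{j,N})\Big/\binom Ni .$$
For variables equal to $\pm1$, we have $e_1e_i=(i+1)e_{i+1}+(N-i+1)e_{i-1}$. The displayed quantity is therefore $K_i(w_j)$, where
$$K_0=1,\qquad K_1=w,\qquad K_{i+1}=\frac N{N-i}\,(wK_i-iK_{i-1}).$$
So $K_i$ has degree $i$, and its coefficients are within $O(1/N)$ of those of the monic Hermite polynomial $\mathit{He}_i$.

Thus $f_0(v)$ is a polynomial in $w=(w_1,w_2)$ of bounded degree. Its coefficients converge to those of the polynomial obtained from $\varphi(|y|^2)$ by substituting $\mathit{He}_i(w_j)$ for $y_j^i$. This substitution inverts Gaussian averaging, because $\mathbb E\,\mathit{He}_i(y_j+\xi_j)=y_j^i$. The limit is therefore $\kappa+|w|^{2d}$. Hence, on any fixed disc in the $w$ plane, $f_0>0$ for large $N$.

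To treat large $w$, note that $\Phi_N$ is a fixed linear combination of terms $N^{-j}y_1^ay_2^b$ with $a+b\le2d+2j$. Since $|w|\le\sqrt{2N}$, we have $N^{-1}(1+|w|)^2=O(1)$, and
$$K_a(w_1)K_b(w_2)-w_1^aw_2^b=O\big((1+|w|)^{a+b-1}\big).$$
Using (5) and $\varphi(s)\ge s^d$ for $s\ge0$, we get
$$f_0(v)=\varphi(s_N(w))+O\big((1+|w|)^{2d-1}\big)\ge2^{-d}|w|^{2d}-O\big((1+|w|)^{2d-1}\big).$$
This is positive outside a disc whose radius does not depend on $N$. So for large $N$, $f_0$ is a fitness function on $k=2N$ bits. □

**Proof of lemma 11:** We first construct a polynomial $\Phi$ in three variables. Let
$$o=(u_\lambda,u_\lambda,u_\lambda),\qquad L=u_1+u_2+u_3-3u_\lambda,\qquad H=\prod_{j=1}^3u_j(1-u_j).$$
The function $\log H$ is strictly concave, and $\lambda\nabla\log H(o)=-(1,1,1)$. So on the plane $L=0$ in the open cube, $o$ is the maximum and the only critical point of $H$. For $c$ slightly less than $H(o)$, the set
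$$\Gamma=\{u\in[0,1]^3:L=0,\ H=c\}$$
is a nonempty curve on which $dL$ and $dH$ are independent. It shrinks to $o$ as $c\to H(o)$.

Put $\Phi_0=-\lambda H/c-L^2$ and $E=\Phi_0-\Phi_0(o)-L$. Then $E(o)=0$ and $\nabla E(o)=(H(o)/c-1)(1,1,1)$. The Hessian of $E$ is bounded on the cube, uniformly for $c\ge H(o)/2$.

Fix a small $r\in(0,\eta)$. Choose $c$ so close to $H(o)$ that $|\nabla E(o)|\le r$ and $\Gamma$ lies within distance $r/2$ of $o$. Within distance $2r$ of $o$ we then have $\nabla E=O(r)$ and $E=O(r^2)$, with constants depending only on $\lambda$.

Take a smooth function $\chi$ with values in $[0,1]$ that equals 1 within distance $r$ of $o$, vanishes beyond distance $2r$, and satisfies $\nabla\chi=O(1/r)$. Let
$$\Phi_1=\Phi_0(o)+L+\chi E .$$
Then $\Phi_1=\Phi_0$ near $\Gamma$. If $r$ is small enough, all first partial derivatives of $\Phi_1$ are within $\eta/3$ of 1 on the cube.

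The polynomial $T=L^2+(H-c)^2$ vanishes in the cube only on $\Gamma$. So $(\Phi_1-\Phi_0)/T$, extended by zero on $\Gamma$, is smooth on the cube. Approximate it in the $C^1$ norm by a polynomial $A$, and set
$$\Phi=\Phi_0+TA .$$
For a close enough approximation, all first partial derivatives of $\Phi$ are within $2\eta/3$ of 1, and $A<\min(1,\lambda/(2c^2))$ on $\Gamma$.

On $\Gamma$, the polynomial $\Phi$ is constant. The function
$$\Phi+\lambda\log H=\lambda(\log H-H/c)-L^2+TA$$
is critical there, with Hessian
$$-(\lambda/c^2-2A)\,dH^2-(2-2A)\,dL^2 .$$
So any arc of $\Gamma$ is a ridge of $\Phi+\lambda\log H$.

Now let $g_0=N\Phi^{[N]}$ and $k=3N$. On the diagonal, $U_{g_0,\lambda}=N(\Phi+\lambda\log H)$. Condition (2), with $\gamma(x)=Nx$, holds for large $N$. Lemma 6 gives a flexible ridge on which $g_0$ is constant and every coordinate is within $\eta$ of $u_\lambda$.

Finally we check the increments. Let $\bar u_j$ be the average of the bits in group $j$. The quantity $e_i/\binom Ni$ is the expected product of $i$ bits sampled from this group without replacement, so it equals $\bar u_j^i+O(1/N)$. Similarly,
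$$N\,\partial_{j,a}\,\frac{e_i}{\binom Ni}=i\,\frac{e_{i-1}(\text{the other bits of the group})}{\binom{N-1}{i-1}}=i\,\bar u_j^{\,i-1}+O(1/N).$$
The increment $\partial_{j,a}g_0$ is therefore $\partial_j\Phi(\bar u)+O(1/N)$, uniformly over all strings. For large $N$ it lies in $(1-\eta,1+\eta)$. □

**Proof of theorem 12:** By continuity, choose $\lambda>0$ with $\lambda/\alpha-u_\lambda=\epsilon/2$. Apply lemma 11 with $\eta=\epsilon/8$ to get $k$, $g_0$ and a ridge $R$. With $n=\lfloor\ell/k\rfloor$, define
$$g(p)=\sum_{b=1}^n\big(g_0(p^b)-g_0(0)\big)+\sum_{i>nk}p_i .$$
Then $R'=R^n\times\{(u_\lambda,\dots,u_\lambda)\}$ is a ridge of $U_{g,\lambda}$, and $g$ has a constant value $\bar g$ on it.

Since $g(0)=0$ and the increments of $g$ are within $\eta$ of 1, the value $g(p)$ lies between $(1-\eta)\sum_ip_i$ and $(1+\eta)\sum_ip_i$. Hence $|\bar g/\ell-u_\lambda|\le3\eta$.

Let $f=g-\bar g+\rho\lambda/\mu$. With $\mu=\alpha/\ell$,
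$$\frac{f(0)}\ell=\frac\epsilon2+\Big(u_\lambda-\frac{\bar g}\ell\Big)-\frac{2\lambda}\ell ,$$
which lies in $(0,\epsilon)$ for large $\ell$. So $f$ is positive and satisfies statement 1.

On $R'$ we have $\rho/f=\mu/\lambda$, and therefore
$$\nabla V_f=\frac\mu\lambda\nabla U_{g,\lambda}=0,\qquad\nabla^2V_f=\frac\mu\lambda\nabla^2U_{g,\lambda}-\frac\rho{f^2}\,\nabla g\,\nabla g^T .$$
Both terms of the Hessian are negative semidefinite. The kernel of the first is the tangent space of $R'$. The second vanishes on this space because $g$ is constant on $R'$. Thus $R'$ is a ridge of $V_f$.

By lemmas 4 and 1, $f+\delta W$ has at least $n!$ stable fixed points for small $\delta>0$. The strict inequalities in statement 1 are preserved. □

**Proof of lemma 13:** For a population $x$ and a set $I$ of positions, let $M_I=\sum_vx_v\prod_{i\in I}v_i$. As coordinates on $\Lambda$ we use the allele frequencies $p$ and the disequilibria
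$$d_I=M_I-\prod_{i\in I}p_i,\qquad|I|\ge2 .$$
Crossover replaces $M_I$ by the average of $M_{I\cap J}M_{I\setminus J}$ over masks $J$. It therefore acts as $(p,d)\mapsto(p,C(p,d))$, with $C(p,0)=0$.

The matrix $\partial_dC$ is triangular when the sets $I$ are ordered by size. Its diagonal entry $\kappa_I$ is the probability that all of $I$ comes from one parent. Since the crossover is separating, $0\le\kappa_I<1$.

With fitness $1+\mu g$, one generation is smooth in $\mu$ near 0 and reduces to crossover at $\mu=0$. So it has the form
$$(p,d)\longmapsto\big(p+\mu\,a(p,d,\mu),\ C(p,d)+\mu\,b(p,d,\mu)\big)$$
with $a$ and $b$ smooth. When $d=0$, the first component is $G(p)$. Equation (1) then gives $a(p,0,0)=D(p)\nabla U(p)$, where $U=U_{g,1}$.

Let $p^*$ be a nondegenerate maximum of $U$. The equations $a=0$ and $C+\mu b-d=0$ hold at $(p,d,\mu)=(p^*,0,0)$. Their Jacobian in $(p,d)$ there is block triangular, with invertible diagonal blocks $D\nabla^2U$ and $\partial_dC-I$. For small $\mu>0$ we thus obtain a fixed point with $p=p^*+O(\mu)$ and $d=O(\mu)$. It is in $\Lambda$ because $\pi(p^*)$ is an interior point.

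At this fixed point $\partial_pC=O(\mu)$, so the differential is
$$\mathcal J=\begin{pmatrix}I+\mu\,\partial_pa&\mu\,\partial_da\\O(\mu)&\partial_dC+O(\mu)\end{pmatrix}.$$
As $\mu\to0$, exactly $\ell$ eigenvalues tend to 1, and the others tend to the numbers $\kappa_I$. Dividing the first $\ell$ rows by $\mu$ shows that
$$\mu^{-\ell}\det\big(\mathcal J-(1+\mu\zeta)I\big)\longrightarrow\det(D\nabla^2U-\zeta I)\,\det(\partial_dC-I),$$
locally uniformly in $\zeta\in\mathbb C$, where the right side is evaluated at $(p^*,0)$.

By Hurwitz's theorem, the $\ell$ eigenvalues near 1 are $1+\mu\zeta_i+o(\mu)$, where the $\zeta_i$ are the eigenvalues of $D\nabla^2U$. These are real and negative. So the fixed point is stable for small $\mu$. Different maxima $p^*$ give different fixed points. □

**Proof of theorem 14:** Let $g$ be the sum of $\lfloor\ell/k\rfloor$ copies of a function $g_0$ on disjoint blocks, plus the sum of the unused bits. Put the unused allele frequencies at $u_\lambda$ with $\lambda=1$.

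For statement 1, take $g_0$ from part 2 of lemma 7. For statement 2, take $g_0$ from lemma 11 with $\lambda=1$ and $\eta=1/2$, and let $k_0$ be its block length. In both cases, apply part 2 of lemma 4 and then lemma 13.

In the second case, the increments of $g+\delta W$ are positive for small $\delta$. The asymptotic claim in statement 1 follows from (4). □

**Proof of theorem 15:** Let $\operatorname{logit}(p)_i=\log(p_i/q_i)$, and let $\bar v(\theta)$ be given by (3) for the unperturbed $f$. With fitness $f(v)e^{h\cdot v}$, selection produces the frequencies $\bar v(\tau)$, where $\tau=\operatorname{logit}(p)+h$. The fixed points therefore correspond one-to-one to the solutions $\tau$ of $Y(\tau)=h$, where
$$Y(\tau)=\tau-\operatorname{logit}\big(\mu\mathbf 1+\rho\,\bar v(\tau)\big).$$
We have $dY=I-\rho D^{-1}\Sigma$, where $\Sigma=d\bar v(\tau)$ and $D$ is evaluated at the fixed point $\mu\mathbf 1+\rho\bar v(\tau)$. The matrix $\rho D^{-1}\Sigma$ has the same eigenvalues as $dG$ at that point.

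Let $Z$ be the open set of those $\tau$ for which these eigenvalues are all less than 1. They are nonnegative by lemma 1, so $0<\det dY\le1$ on $Z$.

Let $\beta=\log((1-\mu)/\mu)$. Each coordinate of $\tau-Y(\tau)$ has absolute value at most $\beta$. So the preimage under $Y$ of the box $X=[-\sigma,\sigma]^\ell$ lies in $[-\sigma-\beta,\sigma+\beta]^\ell$. By the area formula [4],
$$\int_X\#\{\tau\in Z:Y(\tau)=h\}\,dh=\int_{Z\cap Y^{-1}(X)}\det dY\,d\tau\le(2\sigma+2\beta)^\ell .$$
Dividing by $(2\sigma)^\ell$ gives the result. The Gaussian moment formula and the facts about Laguerre and Hermite polynomials used earlier can be found in or read off from [2]. □
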